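# When Does Informed Reconstruction Imply Membership Inference? A Sharp Threshold for Worst-Case Data Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salem et al. showed that a training pipeline can resist membership inference even though an *informed* adversary, who knows all training records but one, can reconstruct the missing record. We determine how far this separation extends when membership inference must fail under every i.i.d. data distribution. Consider order-independent algorithms trained on $n$ records of $k$ bits, and computationally unbounded adversaries. Suppose that on uniformly random records, exact reconstruction succeeds with a fixed probability $\gamma\in(1/2,1)$. We show that (1) the least possible membership advantage has a sharp threshold at $k\approx n\log_2 n$, tending to $\gamma e^{-e/(2c)}$ at $k=n\log_2(cn)$; (2) if reconstruction is instead error-free, the least advantage is $\Theta(\min\{1,k/n\})$; and (3) in the random oracle model, the exponential query cost of our reduction is necessary, however long the records are.

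## I. Introduction

Membership inference (MI) [2] asks whether a given record was used in training. Reconstruction [3] asks for the record itself. The second task looks harder, so one might expect resilience against MI to rule it out.

In their systematization of privacy games, Salem et al. [1] show that it does not. Releasing the sum of $n$ fair bits allows MI advantage at most $1/\sqrt n$, yet anyone who knows $n-1$ of the bits learns the last. They recover a reduction by giving the MI adversary the other $n-1$ records too. Later bounds on reconstruction [4], [5] likewise assume privacy against an informed adversary.

For a single data distribution, the separation is easy to make perfect: the parity of $n\ge2$ fair bits gives no MI advantage at all. The substantial question concerns algorithms that resist MI under *every* distribution, which is the guarantee a designer needs before seeing the data. Does this guarantee prevent informed reconstruction?

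The answer depends on the length of a record, as Table I shows.

**Table I.** Least possible worst-distribution MI advantage of an order-independent algorithm that allows exact informed reconstruction of uniform $k$-bit records with probability $\gamma$. Here $n\to\infty$, with $0<\rho<1$ and $c>0$ fixed.

| Record length $k$ | Fixed $\gamma\in(1/2,1)$ | $\gamma=1$ |
|---|---|---|
| at most $n$ | $e^{-\Theta(n)}$ | $\Theta(k/n)$ |
| $\rho\,n\log_2 n$ | $\exp(-(e/2+o(1))\,n^{1-\rho})$ | $1-o(1)$ |
| $n\log_2(cn)$ | $\gamma e^{-e/(2c)}+o(1)$ | $1-o(1)$ |
| $n\log_2 n+\omega(n)$ | $\gamma+o(1)$ | $1-o(1)$ |

We proceed in three steps.

- We give a *reduction* that turns an informed reconstruction attack into an uninformed MI attack under a related distribution. It works for any prior and loss on a finite record universe (Section III-B).
- We give *separations* that match it. The main one runs in polynomial time and can be attached to any learner with a sufficiently short output (Section III-C).
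- In a *case study*, we show that a query budget $q$ limits random-oracle reductions in the same way as a record length of $\log_2 q$ (Section IV).

**Scope.** Training algorithms are randomized and depend only on the multiset of records. Adversaries have white-box access and, outside Section IV, unlimited resources. The distribution under which we attack membership generally differs from the one under which reconstruction succeeds. The parity example shows that this is unavoidable.

**Summary of contributions.** We replace the qualitative separation of [1] by matching upper and lower bounds on worst-distribution MI advantage, and locate the record length at which the separation becomes an asymptotically lossless reduction.

## II. Game-based Formalization

Records come from a finite universe, and $n\ge3$. We write $S+z$ for the multiset $S$ with $z$ added, and call a multiset *distinct* if it has no repeated element. We write $\mathrm{TV}$ for total variation distance and $[N]$ for $\{1,\dots,N\}$. Both games below are taken from [1], and adversaries know all game parameters.

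### A. Membership Inference

> **Game 1: $\mathsf{MI}$.** Input: $\mathcal T,\mathcal D,n,\mathcal A$
> 1. $S\sim\mathcal D^{n-1}$; $\ z_0,z_1\sim\mathcal D$; $\ b\sim\{0,1\}$
> 2. $\theta\gets\mathcal T(S+z_b)$
> 3. $\tilde b\gets\mathcal A(\theta,z_0)$

The advantage is $\mathsf{Adv}_{\mathsf{MI}}=\Pr[\tilde b=0\mid b=0]-\Pr[\tilde b=0\mid b=1]$. Let $P_z$ be the law of $\mathcal T(S+z)$ for $S\sim\mathcal D^{n-1}$, and let $\bar P=\mathbb E_{z\sim\mathcal D}P_z$. Then

$$\max_{\mathcal A}\mathsf{Adv}_{\mathsf{MI}}=\mathbb E_{z\sim\mathcal D}\,\mathrm{TV}(P_z,\bar P)\le\max_{z,z'}\mathrm{TV}(P_z,P_{z'}).\tag{1}$$

We write $\mathsf{MI}^*(\mathcal T)$ for the supremum of the advantage over all $\mathcal D$ and $\mathcal A$.

### B. Reconstruction

> **Game 2: $\mathsf{RC}^{\mathsf{Ran}}$.** Input: $\mathcal T,\pi,n,\mathcal B$
> 1. $S\sim\pi^{n-1}$; $\ z\sim\pi$
> 2. $\theta\gets\mathcal T(S+z)$
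> 3. $\tilde z\gets\mathcal B(\theta,S)$

Given a loss $\ell$ and a tolerance $\eta$, the adversary *succeeds* if $\ell(z,\tilde z)\le\eta$. The *baseline* is
$$\kappa=\sup_{\tilde z}\Pr_{z\sim\pi}[\ell(z,\tilde z)\le\eta].$$
For exact reconstruction of uniform $k$-bit records, $\kappa=2^{-k}$.

**Definition 1.** Let $\mu(n,k,\gamma)$ be the infimum of $\mathsf{MI}^*(\mathcal T)$ over all algorithms $\mathcal T$ on $n$ records from $\{0,1\}^k$ for which some $\mathcal B$ outputs $\tilde z=z$ with probability at least $\gamma$ in Game 2 with uniform $\pi$.

A reduction bounds $\mu$ from below, and a separation bounds it from above. When $\gamma=1$, reconstruction succeeds for every $S$ and $z$, as it does in the example of [1].

## III. Relations and Proofs

We state the main bounds first, followed by the reductions and separations behind them. Proofs are in the Appendix.

### A. Overview

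Throughout, let
$$\lambda=e\cdot2^{-k/n}.$$

**Theorem 1 (Threshold).** *Fix $\gamma\in(1/2,1)$ and let $n$ be sufficiently large.*

*(a) Uniformly over $k\ge6n$,*
$$\mu(n,k,\gamma)=\gamma\exp\left(-\frac{n\lambda}{2}+O\Big(n\lambda^2+\frac{\ln^2n}{n}\Big)\right).$$

*(b) For each fixed $C\ge1$, uniformly over $1\le k\le Cn$, we have $\mu(n,k,\gamma)=e^{-\Theta(n)}$.*

Part (a) determines $\mu$ up to a factor $1+o(1)$ whenever $k\ge\frac12n\log_2n+\omega(n)$. This range extends far below the threshold.

Removing the last chance of reconstruction error changes the answer.

**Theorem 2 (Error-free reconstruction).** *For all $k\ge1$,*
$$\tfrac1{100}\min\{1,k/n\}\le\mu(n,k,1)\le\min\{1,k/n\}.$$
*If $k\ge6n$, then also $\mu(n,k,1)\ge1-4\lambda$.*

For one-bit records, the rate $1/\sqrt n$ of [1] therefore improves to $1/n$ under all distributions at once. No error-free example does better by more than a constant factor.

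### B. Reductions

An MI adversary cannot run $\mathcal B$ directly, because it does not know $S$. We let the data distribution be uniform on a pool of $N$ samples from $\pi$. The adversary tries every candidate for $S$ in the pool and reports membership if some candidate leads $\mathcal B$ to the challenge.

**Theorem 3 (Pool reduction).** *Suppose $\mathcal B$ succeeds in Game 2 with probability at least $\gamma$, for any prior and loss with baseline $\kappa$. For every integer $N\ge n$, there are a distribution on at most $N$ records and an MI adversary making at most $\binom{N-1}{n-1}$ calls to $\mathcal B$ such that*
$$\mathsf{Adv}_{\mathsf{MI}}\ge\left[\Big(1-\frac nN\Big)\gamma-\frac{\kappa N^{n-1}}{(n-1)!}\right]\prod_{j=1}^{n-1}\Big(1-\frac jN\Big).$$

The product is the probability that no pool element is drawn twice, in which case the dataset is distributed as $\mathcal B$ expects. Keeping it bounded away from zero requires $N=\Omega(n^2)$. The adversary then tries about $n^n$ candidates, each of which may produce a false positive with probability $\kappa$. This balance gives the threshold $2^k\approx n^n$.

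For short records we use a cruder reduction based on the classical polarization identity (see, e.g., [17]).

**Theorem 4.** *Under the hypothesis of Theorem 3, $\mathsf{MI}^*(\mathcal T)\ge(\gamma-\kappa)/\big(n(2e)^n\big)$.*

### C. Separation Results

The loss from repeated records in Theorem 3 cannot be avoided. Let $K=k+\lceil\log_2n\rceil$, and regard records as elements of the field $\mathbb F$ of size $2^K$.

> **Algorithm $\mathcal T_{\rm hash}$.** Input: a multiset $X$ of $n$ records
> 1. Sample a uniformly random polynomial $h$ over $\mathbb F$ of degree less than $2n$.
> 2. If $X$ is distinct, set $v\gets\sum_{x\in X}h(x)$. Otherwise sample $v\sim\mathbb F$.
> 3. Return $(h,v)$.

**Theorem 5 (Hash separation).** *Under the uniform prior, $\mathcal T_{\rm hash}$ allows exact informed reconstruction with probability at least $1-\binom n22^{-k}-1/n$. For every real $N>0$,*
$$\mathsf{MI}^*(\mathcal T_{\rm hash})\le\exp\left(-\frac{(n-1)(n-2)}{2N}\right)+\sqrt{\frac{2^K(n-1)!}{N^{n-1}}}.$$

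If the dataset is hard to predict, hashing makes $v$ nearly uniform. If it is easy to predict, it probably contains a repeat, and then $v$ is exactly uniform. The next lemma quantifies this for every distribution, with the constant needed for Theorem 1. For a distinct $S$, write $\mathcal D(S)=\sum_{x\in S}\mathcal D(x)$.

**Lemma 6.** *For every distribution $\mathcal D$, integer $m\ge1$ and $t>0$,*
$$\Pr_{S\sim\mathcal D^m}[S\text{ is distinct and }\mathcal D(S)\ge t]\le e^{-(m-1)t/2}.$$

Although $\mathcal T_{\rm hash}$ learns nothing useful, its output can be released alongside a model.

**Corollary 7.** *Fix $\rho\in(0,1)$. Let $\mathcal L$ be a training algorithm with $d$-bit outputs, where $k\ge3\log_2n$ and $k+d\le\rho\,n\log_2n$. Releasing $(\mathcal L(X),\mathcal T_{\rm hash}(X))$ allows exact informed reconstruction of uniform records with probability at least $1-2/n$. Under every distribution, its optimal MI advantage exceeds that of $\mathcal L$ by at most $e^{-\Omega(n^{1-\rho})}$.*

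Very short records repeat even under the uniform prior, so they need a different test.

**Proposition 8.** *For $1\le k\le3\log_2n$, there is an algorithm with $\mathsf{MI}^*\le e^{-\Omega(n)}$ that allows exact informed reconstruction of uniform records with probability $1-e^{-\Omega(n)}$.*

## IV. Case Study: Query-Bounded Adversaries

The pool reduction searches exhaustively. We show that an adversary with only oracle access cannot avoid this cost, even far above the threshold.

Let $H$ be a random oracle mapping sets of $n-1$ records to $\{0,1\}^k\times\{0,1\}^k$. On a distinct dataset $X$, algorithm $\mathcal T^H$ outputs the $n$ pairs
$$H(X\setminus\{x\})\oplus(0^k,x),\qquad x\in X,$$
in random order. On any other dataset it outputs $n$ independent uniform pairs.

A *$q$-query adversary* queries $H$, chooses $\mathcal D$, and then plays Game 1 with continued access to $H$. It makes at most $q$ queries in total. Probabilities in this section include the choice of $H$.

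**Theorem 9.** *Under the uniform prior, $\mathcal T^H$ allows exact informed reconstruction with one query and probability at least $1-n^22^{-k}$. For every $k$ and every real $N>0$, each $q$-query adversary has*
$$\mathsf{Adv}_{\mathsf{MI}}\le\exp\left(-\frac{(n-2)^2}{2N}\right)+\frac{q\,n!}{N^{n-2}}.$$
*In particular, $2^{O(n)}$ queries give advantage $e^{-\Omega(n)}$. For fixed $c>0$ and $k\ge n\log_2(cn)$, the best advantage with $(cn)^n$ queries is $e^{-e/(2c)}+o(1)$.*

*Proof.* To reconstruct, query $H(S)=(u,v)$, find an output pair $(u,v')$, and return $v\oplus v'$. This fails only if a record repeats or another pair begins with $u$. These events have total probability at most $(\binom n2+n-1)2^{-k}\le n^22^{-k}$.

Let $G_0$ be the adversary's MI game. Let $G_1$ be the same game with $\theta$ replaced by $n$ independent uniform pairs. In both games, let $\mathsf{bad}$ be the event that $S$ is distinct and some adversary query contains at least $n-2$ elements of $S$.

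Whenever $\mathcal T^H$ queries the oracle, it queries $n$ different sets, each containing at least $n-2$ elements of $S$. Sample $H$ lazily. If the adversary has not yet queried these sets, we can draw $\theta$ uniformly and then define $H$ on them to agree with $\theta$. Thus $G_0$ and $G_1$ are identical until $\mathsf{bad}$, in the sense of [16]. In $G_1$, the bit $b$ is independent of $(\tilde b,\mathsf{bad})$. Hence
$$\Pr[G_0:\tilde b=b]\le\tfrac12\Pr[G_1:\neg\mathsf{bad}]+\Pr[G_1:\mathsf{bad}],$$
and the advantage is at most $\Pr[G_1:\mathsf{bad}]$.

In $G_1$, condition on the adversary's entire view. This fixes $\mathcal D$ and the queries, and leaves $S\sim\mathcal D^{n-1}$. By Lemma 6, the probability that $S$ is distinct with $\mathcal D(S)\ge(n-2)/N$ is at most the first term of the bound.

Outside this event, $\mathsf{bad}$ requires $S$ to contain an $(n-2)$-subset $R$ of some query with $\mathcal D(R)<(n-2)/N$. There are at most $qn$ such sets. By the AM–GM inequality, each is contained in $S$ with probability at most
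$$(n-1)!\prod_{x\in R}\mathcal D(x)\le\frac{(n-1)!}{N^{n-2}}.$$
This gives the second term.

For $q=2^{O(n)}$, take $N$ to be a sufficiently large constant times $n$. For $q=(cn)^n$, take $N=(1+\varepsilon)cn^2/e$. The second term tends to zero by Stirling's formula, and letting $\varepsilon\to0$ gives the upper bound $e^{-e/(2c)}+o(1)$.

For the matching attack, use Theorem 3 with $N=\lfloor cn^2/e\rfloor$. Its proof samples the pool without queries. Its bound is affine in $\gamma$, so it can be averaged over $H$. The attack makes at most $(eN/n)^n\le(cn)^n$ queries. Since $\kappa\le(cn)^{-n}$, we have $\kappa N^{n-1}/(n-1)!\le n/N=o(1)$. The bracket in Theorem 3 therefore tends to $1$, and the product tends to $e^{-e/(2c)}$. ∎

## V. Discussion

### A. Interpreting Membership Guarantees

A bound on MI that covers all distributions and all adversaries does protect against informed reconstruction. For a bound of constant size to rule out success probability $0.99$, however, a record must carry about $n\log_2n$ unpredictable bits. The requirement grows with the size of the dataset. Theorem 9 shows that, in the random oracle model, no record length suffices if the guarantee covers only efficient adversaries.

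### B. Limitations

We do not determine the constant in the exponent when $k=O(n)$, or the best constant in Theorem 2. Theorem 1 keeps $\gamma$ fixed, so the transition to the error-free case remains open. Our separating algorithms are designed for the purpose. They limit general implications between the games and say nothing about how often ordinary training behaves this way.

## VI. Related Work

**Membership and reconstruction.** The closest work is [1], which supplies the games and the separation that we sharpen. Balle et al. [3] introduced informed reconstruction and related it to informed MI. Subsequent work bounds reconstruction using differential privacy [4], [5], and Cairney-Leeming et al. [6] find a sharp transition in the privacy budget. Our hypothesis concerns only uninformed adversaries on i.i.d. data.

Levi and Dagan [7] prove a reduction in the opposite direction, turning membership tests into reconstruction attacks. They also train on the uniform distribution over a sampled pool of size of order $n^2$. Related supersample arguments appear in [15]. Cohen et al. [8] place both risks in one definitional framework, and Golob et al. [9] use reconstruction empirically as a membership signal. Izzo et al. [10] separate a notion of MI privacy from pure differential privacy. We know of no earlier work that determines $\mu$ or its threshold.

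**Privacy from uncertainty in the data.** Using unknown records as noise is the idea behind noiseless privacy [11], and the parity example is folklore. Dwork and Naor [12] and Cohen and Nissim [13] build privacy counterexamples by masking secrets with randomness extracted from the data. Our constructions follow this idea. The second-moment step in Theorem 5 is the proof of the leftover hash lemma [14]. The test for repeats, analyzed by Lemma 6, is what extends the guarantee to every distribution and makes it match the reduction.

## Appendix: Deferred Proofs

### A. Reductions

One adversary serves for both Theorems 2 and 3. Fix an integer $N\ge1$ and $0<p\le\min\{1/N,1/n\}$. Let $\psi$ be the distribution on $\{0,\dots,N\}$ with $\psi(i)=p$ for $i\in[N]$ and $\psi(0)=1-Np$.

Sample a pool $Y=(y_0,\dots,y_N)\sim\pi^{N+1}$, and let $\mathcal D_Y$ be the law of $y_i$ for $i\sim\psi$. For a multiset $I$ of indices, let $Y_I$ be the corresponding multiset of records. For each $i\in[N]$, fix a family $\mathcal I_i$ of multisets of $n-1$ indices, none of which contains $i$.

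> **Adversary $\mathcal A_Y$.** Input: $\theta,z$
> 1. Sample $i\sim\psi$ conditioned on $y_i=z$. If $i=0$, return $1$.
> 2. For each $I\in\mathcal I_i$: if $\ell(y_i,\mathcal B(\theta,Y_I))\le\eta$, return $0$.
> 3. Return $1$.

**Lemma 10.** *Suppose that for every $i\in[N]$:*

1. *$|\mathcal I_i|\le Q$ and $\Pr_{I\sim\psi^{n-1}}[I\in\mathcal I_i]\ge\sigma$;*
2. *for every $I\in\mathcal I_i$, the output of $\mathcal B(\mathcal T(Y_I+y_i),Y_I)$ is a successful reconstruction of $y_i$ with probability at least $\gamma$, over $Y$ and all coins.*

*Then the advantage of $\mathcal A_Y$ under $\mathcal D_Y$, averaged over $Y$, is at least*
$$Np\,[(1-np)\sigma\gamma-Q\kappa].$$

*Proof.* Generate each record in Game 1 by first drawing its index from $\psi$. Given $Y$, $b$, $\theta$ and all record values, the index of $z_0$ has the law sampled in line 1. We may therefore assume that the adversary uses the true index.

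Let $J\sim\psi^n$ be the multiset of training indices, and let $J_i$ be the multiplicity of $i$. Let $f_i(J)$ be the probability, over $Y$ and all coins, that line 2 returns $0$ for index $i$ when $\theta\gets\mathcal T(Y_J)$. Given $J$, the challenge index equals $i$ with probability $J_i/n$ if $b=0$, and with probability $p$ if $b=1$. The average advantage is therefore
$$\sum_{i=1}^N\mathbb E_J\left[\Big(\frac{J_i}{n}-p\Big)f_i(J)\right].$$

If $J_i=0$, then $y_i$ is independent of all inputs to $\mathcal B$, so $f_i(J)\le Q\kappa$. These $J$ contribute at least $-pQ\kappa$ to the $i$-th term.

If $J_i\ge1$, the coefficient is nonnegative, so we may keep only the multisets $J=I+i$ with $I\in\mathcal I_i$. In these, $i$ occurs in exactly one of the $n$ draws, so their total probability is at least $np\sigma$. Each has $f_i(J)\ge\gamma$. They contribute at least $(1/n-p)\,np\,\sigma\gamma$. Summing over $i$ proves the lemma. ∎

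**Proof of Theorem 3.** Take $p=1/N$, and let $\mathcal I_i$ consist of the $(n-1)$-subsets of $[N]\setminus\{i\}$. For each such $I$, the pair $(Y_I,y_i)$ is distributed as $(S,z)$ in Game 2, so condition 2 holds. Condition 1 holds with
$$Q=\binom{N-1}{n-1},\qquad\sigma=\frac{(n-1)!\,Q}{N^{n-1}}=\prod_{j=1}^{n-1}\Big(1-\frac jN\Big).$$
Lemma 10 gives the bound on average over pools, and hence for some pool. ∎

**Proof of Theorem 4.** Put $m=n-1$. Fix records $s_1,\dots,s_m$, two records $z\ne z'$, and a possibly randomized test on models. For $x=(x_1,\dots,x_m)$, let $F(x)$ be the test's acceptance probability on $\mathcal T(x+z)$ minus that on $\mathcal T(x+z')$. For a nonnegative measure $\nu$ on records, define
$$G(\nu)=\sum_xF(x)\prod_{j=1}^m\nu(x_j).$$
By the equality in (1) and the triangle inequality, every distribution $\mathcal D$ satisfies
$$\min\{\mathcal D(z),\mathcal D(z')\}\,|G(\mathcal D)|\le\mathsf{MI}^*(\mathcal T).$$

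For $A\subseteq[m]$, let $\nu_A=\frac12(\delta_z+\delta_{z'})+\sum_{i\in A}\delta_{s_i}$. Its total mass is at most $n$, and after normalization both $z$ and $z'$ have mass at least $1/(2n)$. Since $G$ is homogeneous of degree $m$, we get $|G(\nu_A)|\le2n^n\,\mathsf{MI}^*(\mathcal T)$.

Expand the alternating sum below multilinearly. Only terms that use each of the $m$ summands $\delta_{s_i}$ survive. As $F$ is symmetric,
$$\sum_{A\subseteq[m]}(-1)^{m-|A|}G(\nu_A)=m!\,F(s_1,\dots,s_m).$$
Consequently
$$|F(s_1,\dots,s_m)|\le\frac{2^nn^n}{(n-1)!}\,\mathsf{MI}^*(\mathcal T)\le n(2e)^n\,\mathsf{MI}^*(\mathcal T).$$
This also holds trivially when $z=z'$.

Now draw $S=(s_1,\dots,s_m)$, $z$ and $z'$ independently from $\pi$, and use the test $\ell(z,\mathcal B(\theta,S))\le\eta$. It accepts $\mathcal T(S+z)$ with probability at least $\gamma$, and $\mathcal T(S+z')$ with probability at most $\kappa$. Thus the average of $F(S)$ is at least $\gamma-\kappa$. ∎

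### B. Separations

**Proof of Lemma 6.** Assume that the support has at least $m$ elements, since otherwise the probability is zero. A distinct $S$ has probability $P(S)=m!\prod_{x\in S}\mathcal D(x)$.

Compare this with sampling without replacement, where each draw follows $\mathcal D$ conditioned on being new. That process produces the sequence $(x_1,\dots,x_m)$ with probability
$$\prod_{i=1}^m\frac{\mathcal D(x_i)}{1-\sum_{j<i}\mathcal D(x_j)}\ge\Big(\prod_{i=1}^m\mathcal D(x_i)\Big)\exp\Big(\sum_{j=1}^m(m-j)\mathcal D(x_j)\Big).$$
Over the $m!$ orderings of $S$, the exponent averages to $(m-1)\mathcal D(S)/2$. By Jensen's inequality, the process produces the set $S$ with probability at least $P(S)e^{(m-1)\mathcal D(S)/2}$. Hence
$$\sum_{S\text{ distinct}}P(S)\,e^{(m-1)\mathcal D(S)/2}\le1.$$
Restricting the sum to $\mathcal D(S)\ge t$ proves the lemma. ∎

**Proof of Theorem 5.** The values of $h$ at any $2n$ different points are independent and uniform.

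To reconstruct, return a record $x$ with $h(x)=v-\sum_{s\in S}h(s)$. This recovers $z$ unless the dataset has a repeat or another record has the same hash as $z$. These events have probabilities at most $\binom n22^{-k}$ and $2^{k-K}\le1/n$.

For the MI bound, fix $\mathcal D$ and put $m=n-1$. Let $P(S)$ be the probability of the multiset $S$ under $\mathcal D^m$. Call a distinct $S$ *heavy* if $\mathcal D(S)\ge m/N$, and *light* otherwise. By Lemma 6, the heavy sets have total probability
$$w\le e^{-m(m-1)/(2N)}.$$
By AM–GM, each light set has $P(S)\le\tau:=m!/N^m$.

Fix a record $z$, and let $\mathcal S$ be the family of light sets that do not contain $z$. If $S$ is neither heavy nor in $\mathcal S$, then $S+z$ has a repeat, so the output has the uniform law $U$ on pairs $(h,v)$.

For $S\in\mathcal S$, let $V_S=\sum_{x\in S+z}h(x)$. These variables are uniform and pairwise independent. Indeed, two of them involve fewer than $2n$ points in total, and each involves a point that the other does not. Define
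$$\Delta_v=\sum_{S\in\mathcal S}P(S)\big(\mathbf 1[V_S=v]-2^{-K}\big).$$
Pairwise independence gives $\sum_v\mathbb E_h\Delta_v^2\le\sum_{S\in\mathcal S}P(S)^2$. By Cauchy–Schwarz,
$$\mathbb E_h\sum_v|\Delta_v|\le\Big(2^K\sum_{S\in\mathcal S}P(S)^2\Big)^{1/2}\le\sqrt{2^K\tau}.\tag{2}$$

Thus $P_z$ is within total variation distance $\frac12\sqrt{2^K\tau}$ of $(1-w)U+wR_z$, for some probability distribution $R_z$. Since $w$ does not depend on $z$,
$$\mathrm{TV}(P_z,P_{z'})\le w+\sqrt{2^K\tau}$$
for all $z,z'$. Apply (1). ∎

**Proof of Corollary 7.** The reconstruction claim follows from Theorem 5 and $2^k\ge n^3$.

Keep the notation of the preceding proof. For each $d$-bit model $a$, repeat (2) with weights $P(S)\Pr[\mathcal L(S+z)=a]$. These weights are at most $\tau$. If their total is $w_a$, the resulting bound is $\sqrt{2^K\tau w_a}$. Summing over $a$ gives at most $\sqrt{2^{K+d}\tau}$.

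For every $z$, replacing $(h,v)$ by an independent sample from $U$ therefore changes the joint output law by at most $w+\frac12\sqrt{2^{K+d}\tau}$ in total variation. Doing so for both values of $b$ changes the advantage by at most twice this amount. With $N=n^{1+\rho}$, we have $w\le e^{-\Omega(n^{1-\rho})}$ and
$$2^{K+d}\tau\le2n^{1+\rho}\,n!/n^n=e^{-\Omega(n)}.\qquad∎$$

**Proof of Proposition 8.** Let $r=\lfloor n/2\rfloor$, and assume $r\ge16$. For $a\in\{0,1\}^k$, let $\chi_a(x)=(-1)^{a\cdot x}$. The algorithm puts its records in a random order $x_1,\dots,x_n$ and tests whether
$$\Big|\frac1r\sum_{i\le r}\chi_a(x_i)\Big|\le\frac14\quad\text{for every }a\ne0.$$
If the test passes, it outputs $\theta=x_1\oplus\dots\oplus x_n$. Otherwise it outputs a uniform $k$-bit string. Under the uniform prior, Hoeffding's inequality bounds the probability of failing the test by $2^{k+1}e^{-r/32}$. Whenever the test passes, the informed adversary recovers $z$.

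Now fix $\mathcal D$, a record $z$, and its position in the random order. The other records are i.i.d. from $\mathcal D$. For $a\ne0$,
$$\mathbb E\chi_a(\theta)=\mathbb E\Big[\mathbf 1[\text{pass}]\prod_{i=1}^n\chi_a(x_i)\Big].$$

Let $c_a=\mathbb E_{x\sim\mathcal D}\chi_a(x)$. If $|c_a|\le1/2$, then at least $r-1$ untested records each contribute an independent factor with mean $c_a$. Hence $|\mathbb E\chi_a(\theta)|\le2^{1-r}$.

If $|c_a|>1/2$, the tested average has expectation at least $1/2-2/r\ge3/8$ in absolute value. By Hoeffding's inequality, the test passes with probability at most $2e^{-r/128}$.

In both cases $|\mathbb E\chi_a(\theta)|\le2e^{-r/128}$. By Parseval's identity and Cauchy–Schwarz, $P_z$ is within total variation distance $2^{k/2}e^{-r/128}$ of uniform. Then (1) gives $\mathsf{MI}^*\le2n^{3/2}e^{-r/128}$. ∎

### C. Main Theorems

**Proof of Theorem 1(a).** Here $\lambda\le1/16$ and $\kappa=2^{-k}=(\lambda/e)^n$. Since $n!\ge(n/e)^n$, every $0<M\le n/\lambda$ satisfies
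$$\frac{\kappa M^{n-1}}{(n-1)!}=\frac nM\cdot\frac{\kappa M^n}{n!}\le\frac nM.\tag{3}$$

*Lower bound.* Apply Theorem 3 with $N=\lfloor n/\lambda\rfloor\ge(n-1)/\lambda$. Then $n/N\le2\lambda$. By (3) and $\gamma>1/2$, the bracket is at least
$$\gamma-4\lambda\ge\gamma(1-8\lambda)\ge\gamma e^{-16\lambda}.$$
Since $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$, the product is at least $e^{-n\lambda/2-n\lambda^2}$. Finally, $\lambda\le n\lambda^2+1/n$, so the term $16\lambda$ is within the stated error.

*Upper bound.* Put $m=n-1$, and apply Theorem 5 with $N$ defined by
$$N^m=2^K\,m!\,n^2e^{n\lambda}.$$
The square-root term equals $e^{-n\lambda/2}/n$. Using $m!\le en(m/e)^m$ and $2^K\le2n(e/\lambda)^{m+1}$, we obtain
$$N\le\frac m\lambda e^u,\qquad u=\frac{n\lambda+\ln(2e^2n^4/\lambda)}{m}.$$
Hence
$$\frac{m(m-1)}{2N}\ge\frac{(n-2)\lambda}{2}(1-u)\ge\frac{n\lambda}{2}-O\big(n\lambda^2+\lambda\ln(n/\lambda)\big).$$
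The quantity $\lambda\ln(n/\lambda)$ is at most $2(\ln^2n)/n$ when $\lambda\le(\ln n)/n$, and at most $2n\lambda^2$ otherwise. Therefore
$$\mathsf{MI}^*(\mathcal T_{\rm hash})\le\exp\left(-\frac{n\lambda}{2}+O\Big(n\lambda^2+\frac{\ln^2n}{n}\Big)\right).$$

Reconstruction succeeds with probability at least $1-2/n$. Run $\mathcal T_{\rm hash}$ with probability $\gamma/(1-2/n)$, which is at most $1$ for large $n$, and output a fixed symbol otherwise. Reconstruction now succeeds with probability at least $\gamma$, while the MI advantage is multiplied by $\gamma(1+O(1/n))$. ∎

**Proof of Theorem 1(b).** The lower bound follows from Theorem 4, because $\gamma-\kappa\ge\gamma-1/2>0$.

For $k\le3\log_2n$, the upper bound is Proposition 8. For $3\log_2n<k\le Cn$, apply Theorem 5 with $N=2^{C+2}n$. Reconstruction succeeds with probability at least $1-2/n\ge\gamma$. The first term of the MI bound is $e^{-\Omega(n)}$, and the second is at most $\sqrt{2^{C+3}n}\cdot2^{-n}$. ∎

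**Proof of Theorem 2.** *Upper bound.* Let $\mathcal T$ output the XOR of its records. An informed adversary always recovers the missing record.

To generate Game 1, draw $n$ pairs $(x_i^0,x_i^1)\sim\mathcal D^2$ and $n$ fair bits $c_i$, all independently. Train on the records $x_i^{c_i}$, and set $(z_0,z_1,b)=(x_n^0,x_n^1,c_n)$. Reveal all the pairs to the adversary, which can only help it. With $d_i=x_i^0\oplus x_i^1$,
$$\theta=\bigoplus_ix_i^0\ \oplus\ \bigoplus_ic_id_i.$$

Given the pairs, $\bigoplus_{i<n}c_id_i$ is uniform on the $\mathbb F_2$-span of $d_1,\dots,d_{n-1}$. If $d_n$ lies in this span, then $\theta$ is independent of $b$. We bound the remaining probability by the usual leave-one-out argument. The vectors $d_i$ that lie outside the span of all the others are linearly independent, so there are at most $k$ of them. By exchangeability, $d_n$ is one of them with probability at most $k/n$. Thus $\mathsf{MI}^*(\mathcal T)\le k/n$.

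*Lower bounds.* Every pair $(S,z)$ has positive probability under the uniform prior. An error-free adversary therefore satisfies condition 2 of Lemma 10 with $\gamma=1$, even when $I$ has repeated indices.

Take $p=1/(16n)$ and $N=\min\{n,\lceil k/2\rceil\}$. Let $\mathcal I_i$ consist of the multisets of size $n-1$ that avoid $i$ and have at most $N-1$ nonzero entries, counted with multiplicity. Then
$$Q=\binom{2N-2}{N-1}\le4^{N-1}\le2^{k-1}.$$
A sample from $\psi^{n-1}$ contains $i$ with probability at most $1/16$. By Markov's inequality, it has $N$ or more nonzero entries with probability at most $1/16$. We may thus take $\sigma=7/8$, and Lemma 10 gives advantage at least
$$\frac N{16n}\left(\frac{15}{16}\cdot\frac78-\frac12\right)\ge\frac N{50n}\ge\frac1{100}\min\{1,k/n\}.$$

For $k\ge6n$, take instead $N=\lfloor n/\lambda\rfloor-n\ge7n/(8\lambda)$ and $p=1/N$. Let $\mathcal I_i$ contain all multisets of size $n-1$ on $[N]\setminus\{i\}$. Then $\sigma=(1-1/N)^{n-1}\ge1-n/N$ and $Q\le(N+n)^{n-1}/(n-1)!$. By (3), $Q\kappa\le n/N$. Lemma 10 gives advantage at least
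$$\Big(1-\frac nN\Big)^2-\frac nN\ge1-\frac{3n}{N}\ge1-4\lambda.\qquad∎$$
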